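# Optimal Error Rates for Tangent Bundle Manifold Learning on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Tangent Bundle Manifold Learning asks for a q-dimensional representation of a q-dimensional Data manifold from which both its points and its tangent spaces can be reconstructed. On a closed manifold this cannot be done everywhere. We determine how well it can be done when the product of the Lipschitz constants of the two mappings is at most Λ. The smallest probability of inexact reconstruction has the exact order $\Lambda^{-\kappa}$. The integer κ is the smaller of two numbers: the first dimension in which tangent frames cannot be aligned, and the first degree from q/2 on in which the manifold has homology. This holds for all closed manifolds of dimension 2 or 3, and in higher dimensions for all except certain manifolds with no homology in degrees 2, …, q−2. When the homology has no odd torsion, the mean squared error has the same order. We also obtain exact rates for ordinary autoencoders on a large class of manifolds, and show that requiring tangent proximity can lower the exponent by an arbitrarily large amount.

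## 1 Introduction

A **Manifold Learning** (ML) procedure receives points of an unknown q-dimensional **Data manifold** $\mathbf X\subset R^p$. It returns an **Embedding mapping** $h:R^p\to R^q$ and a **Reconstruction mapping** g such that $g(h(x))\approx x$ on $\mathbf X$. Autoencoders are the best known procedures of this kind.

Bernstein and Kuleshov [5] showed that the local reconstruction error is bounded below in terms of the angle between the true and the reconstructed tangent spaces. They therefore proposed **Tangent Bundle Manifold Learning** (TBML), in which the tangent spaces must be reconstructed too. Their Grassmann&Stiefel Eigenmaps algorithm aligns local tangent frames into one frame field and then integrates it. They assume that a single chart covers $\mathbf X$. This assumption fails for every closed manifold, and closed manifolds are common in applications.

**Example 1.** The positions of a mechanism with q independent rotary joints form the torus $T^q$. The orientations of a rigid body form the group SO(3). Both manifolds have global tangent frames, but neither has a global chart. □

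**Example 2.** High-contrast patches of natural images concentrate near a Klein bottle [7]. Here even the alignment of frames fails, already along a closed curve. □

Optimal rates for estimating a manifold and its tangent spaces without a global parameterization are known [2], and one may also work with several charts [20]. For a single feature space $R^q$, the earlier results are mainly qualitative. Batson et al. [4] observed that topology forces regions of large error. Kvalheim and Sontag [15], [16] proved that these regions can have arbitrarily small measure, although the maximum error is at least the reach of $\mathbf X$. They noted that a Lipschitz bound Λ then limits how small the regions can be; the bound obtained in this way is the volume of one ball, of order $\Lambda^{-q}$. Paluzo-Hidalgo and Ike [19] use characteristic classes to rule out an exact single chart. These results do not say how fast the error can decrease as Λ grows, or which properties of $\mathbf X$ govern the decrease.

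This paper answers both questions. For instance, the optimal mean squared error has order $\Lambda^{-1}$ for the Klein bottle, $\Lambda^{-2}$ for SO(3), and $\Lambda^{-\lceil q/2\rceil}$ for $T^q$.

Section 2 defines the problem and states the main theorem. Section 3 proves the lower bounds. Section 4 shows that, below the dimension κ, compact polyhedra in $\mathbf X$ lie in a single chart. Section 5 turns such a chart into a solution of optimal order. Section 6 computes examples, compares the TBML with the ML, and shows that the rate can be attained from a sample.

## 2 Tangent Bundle Manifold Learning problem on a closed manifold

Throughout, $\mathbf X\subset R^p$ is a compact connected $C^\infty$ manifold without boundary, of dimension $q\ge2$. We assume $p\ge 2q+1$, which can be arranged by adding zero coordinates. The sampling measure μ has a density bounded between two positive constants. The letters c, C denote positive constants independent of Λ and of the solution considered. Triangulations are smooth.

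Let $L(x)$ be the tangent space at x and $\pi(x)$ the projector onto it. As in Ref. [5], the Grassmann manifold carries the metric $d_{P,2}(L,L')=\|P_L-P_{L'}\|_2$.

**TBML definition.** A **TBML-solution** $\theta=(h,g)$ consists of

- a Lipschitz mapping $h:R^p\to R^q$, and
- a $C^1$ mapping $g:\mathbf Y_g\to R^p$ on an open set $\mathbf Y_g\supset h(\mathbf X)$, whose Jacobian G has rank q.

Put $T_g(y)=(g(y),\operatorname{Span}G(y))$, and give $R^p\times\operatorname{Grass}(p,q)$ the sum metric. The **complexity** of θ is $\operatorname{Lip}(h)\cdot\operatorname{Lip}(T_g)$. It does not change when the features are rescaled. The **Reconstruction error** and the **Tangent bundle error** are
$$\delta_\theta(x)=|x-g(h(x))|,\qquad e_\theta(x)=\delta_\theta(x)+d_{P,2}\big(L(x),\operatorname{Span}G(h(x))\big).$$

Taking infima over solutions of complexity at most Λ, define
$$P(\Lambda)=\inf\mu\{e_\theta>0\},\qquad R(\Lambda)=\inf\int e_\theta^2\,d\mu .$$
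For the ordinary ML, let $R_0(\Lambda)$ be the infimum of $\int\delta_\theta^2\,d\mu$ over all Lipschitz pairs with $\operatorname{Lip}(h)\operatorname{Lip}(g)\le\Lambda$. Clearly $R_0\le R$.

The rates depend on two integers.

- The **frame index** $k_F$ is the least j for which there is no continuous tangent frame over the j-skeleton of $\mathbf X$. It is ∞ if $\mathbf X$ is parallelizable. By cellular approximation it does not depend on the triangulation.
- The **homology index** $k_H$ is the least $j\ge q/2$ for which $H_j(\mathbf X;Z/\ell)\ne0$ for some prime ℓ. If this number is q but $\mathbf X$ is not simply connected, we put $k_H=q-1$ instead. Thus $k_H=q$ exactly for homotopy spheres.

Set
$$\kappa=\min(k_F,k_H).\tag{1}$$

Call $\mathbf X$ **exceptional** if $\kappa\ge q-1$ and either $q=4$, or $q\ge5$ and $\pi_1(\mathbf X)\neq1$. An exceptional manifold has $H_i(\mathbf X;Z/\ell)=0$ for $2\le i\le q-2$ and all ℓ. We also use the condition
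$$H_{k_H}(\mathbf X;Z/2)\ne0\quad\text{or}\quad k_H\ge q-1.\tag{2}$$
It holds whenever $q\le3$ or the integral homology has no odd torsion.

**Theorem 1.** Let $\mathbf X$ be non-exceptional. Then, as $\Lambda\to\infty$:

(a) $P(\Lambda)\asymp\Lambda^{-\kappa}$;

(b) $R(\Lambda)\asymp\Lambda^{-\kappa}$, if $k_F\le k_H$ or (2) holds;

(c) $R_0(\Lambda)\asymp\Lambda^{-\kappa}$, if $k_H\le k_F$ and (2) holds.

For an exceptional manifold the lower bounds remain valid, and all three quantities are $O(\Lambda^{-(q-2)})$.

The proof is completed in Section 5.4. It also shows that the square in (b) and (c) can be replaced by any positive power.

**Note.** The theorem leaves three cases undetermined: the exact order for a general exceptional manifold, the mean squared errors when κ is due to odd torsion alone, and the order of $R_0$ when $k_F<k_H$. Theorem 3 shows that in the last case $R_0$ can be far smaller than R.

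## 3 Lower bounds for the generalizing ability

We show that a large error must occur on every shifted copy of a fixed κ-dimensional set, and then average over the shifts. Averaging of this kind goes back to Ref. [8] and is standard in the theory of Sobolev mappings [9].

### 3.1 Random shifts

Choose $\tau>0$ such that the nearest-point projection Π onto $\mathbf X$ is smooth on the closed tube of radius τ. Define the **shift** $S_a(x)=\Pi(x+a)$, where a is uniform in a small ball about $0\in R^p$. If the ball is small enough, $S_a$ is a 2-bi-Lipschitz diffeomorphism isotopic to the identity, and $|S_ax-x|\le2|a|$. Since Π is a submersion,
$$\Pr\{S_ax\in A\}\le C\mu(A)\tag{3}$$
for all $x\in\mathbf X$ and all Borel sets A. For the same reason, almost every shift of a smooth mapping is transverse to any given smooth mapping.

A **j-polyhedron** is a finite union of smooth images of simplices of dimension at most j. The **dual skeleton** of the j-skeleton K of a triangulation is the subcomplex D of the barycentric subdivision spanned by the barycenters of simplices of dimension greater than j. It has dimension $q-j-1$. Each simplex of the subdivision is the join of a face in K and a face in D.

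Let θ have complexity at most Λ, where $\Lambda\ge1$. Then $\delta_\theta$ and $e_\theta$ are $C_0\Lambda$-Lipschitz, with $C_0$ depending only on $\mathbf X$. For $\delta_\theta$ this also holds for the pairs defining $R_0$.

**Lemma 1.** Fix a j-polyhedron K and $t>0$. Every $C_0\Lambda$-Lipschitz function e on $\mathbf X$ satisfies
$$\Pr\Big\{\max_{S_aK}e\ge t\Big\}\le C\Lambda^j\mu\{e\ge t/2\}.$$

*Proof:* K has a $t/(4C_0\Lambda)$-net of at most $C\Lambda^j$ points. On the event in question, $e(S_ax)\ge t/2$ at some net point x. Apply (3) and sum over the net. □

### 3.2 The frame obstruction

**Lemma 2.** If $j=k_F<\infty$, then $\mu\{e_\theta\ge1/2\}\ge c\Lambda^{-j}$.

*Proof:* Where $e_\theta(x)<1$, the projector $\pi(x)$ is injective on $\operatorname{Span}G(h(x))$. Hence
$$H(x)=\pi(x)\,G(h(x))\tag{4}$$
is a continuous tangent frame on $\{e_\theta<1\}$. If K is the j-skeleton, no set $S_aK$ carries such a frame. So $\max_{S_aK}e_\theta\ge1$ for every a, and Lemma 1 applies. □

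### 3.3 The homology obstruction

Say that $\mathbf X$ is **obstructed in dimension j** if there are a j-polyhedron K and $\delta_0>0$ such that $\max_K\delta_\theta\ge\delta_0$ for every continuous pair $\theta=(h,g)$. Apply this property to $(h\circ S_a,g)$ with $|a|\le\delta_0/4$. It gives $\max_{S_aK}\delta_\theta\ge\delta_0/2$, so by Lemma 1
$$\mu\{\delta_\theta\ge\delta_0/4\}\ge c\Lambda^{-j}.\tag{5}$$

The next lemma is a statement of van Kampen–Flores type. Related non-embedding theorems for skeleta of manifolds, under conditions on Stiefel–Whitney classes, are proved in Ref. [12].

**Lemma 3.** If $j\ge q/2$ and $H_j(\mathbf X;Z/2)\neq0$, then $\mathbf X$ is obstructed in dimension j.

*Proof:* Put $\delta_0=\tau/10$. Let K be the j-skeleton of a triangulation of mesh at most $\delta_0$, and D its dual skeleton. Suppose that the open set $\Omega=\{\delta_\theta<\delta_0\}$ contains K. Then
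$$x,x'\in\Omega,\ \ h(x)=h(x')\quad\Longrightarrow\quad|x-x'|<2\delta_0.\tag{6}$$
We shall construct a closed q-manifold on which $h(x)-h(x')$ has odd degree.

Write $[x,x']_s=\Pi((1-s)x+sx')$. Take a smooth symmetric function $\chi(x,x')\in[0,1]$ that equals 1 for $|x-x'|\le6\delta_0$ and 0 for $|x-x'|\ge10\delta_0$. The mapping
$$\Phi(x,x',s)=\big([x,x']_{\chi s},\ [x',x]_{\chi(1-s)}\big),\qquad s\in[0,1],$$
is smooth, and its two components coincide where $\chi=1$. For $D'\subset\mathbf X$ put
$$E(D')=\Phi(D'\times D'\times[0,1])\ \cup\ (D'\times\mathbf X)\ \cup\ (\mathbf X\times D').$$

By Thom's theorem [23], every mod 2 homology class is represented by a smooth mapping of a closed manifold. Poincaré duality therefore gives such mappings $\alpha:A^j\to\mathbf X$ and $\beta:B^{q-j}\to\mathbf X$ with odd intersection number. After generic shifts, α and β miss D. Moreover $\alpha\times\beta$ misses $\Phi(D\times D\times[0,1])$, whose dimension is at most $2(q-j)-1<q$. By compactness, $\alpha\times\beta$ misses $E(D')$ for some compact neighborhood $D'$ of D.

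Take a smooth function $\lambda:\mathbf X\to[0,1]$ equal to 1 near D and 0 outside $D'$. Put
$$\Phi_1(x,x')=\Phi\big(x,x',\tfrac12(1+\lambda(x')-\lambda(x))\big).$$
If $\lambda(x)=1$, then $\Phi_1(x,x')\in E(D')$. Indeed, either $x'\in D'$, or the parameter s is zero and the first component is x. The same holds if $\lambda(x')=1$.

Pushing along the join lines gives a continuous self-mapping of $\mathbf X$ that moves points by at most $\delta_0$ and sends the compact set $\mathbf X\setminus\Omega$ into D. Let ψ be a smooth approximation with $|\psi(x)-x|\le2\delta_0$ and $\lambda\circ\psi=1$ outside Ω. Put $\Psi(x,x')=\Phi_1(\psi x,\psi x')$. Perturb α and β so that $\alpha\times\beta$ still misses $E(D')$ and is transverse both to Ψ and to $x\mapsto(\psi x,\psi x)$. Then
$$\Sigma=\{(x,x',u,v):\ \Psi(x,x')=(\alpha(u),\beta(v))\}$$
is a closed q-manifold, and $x,x'\in\Omega$ at all its points.

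By (6), all zeros of $f=h(x)-h(x')$ on Σ lie in the open set $\Sigma_0=\{|x-x'|<2\delta_0\}$. There the two components of Ψ coincide and are symmetric in $x,x'$. So exchanging x and $x'$ is a smooth involution of $\Sigma_0$, and it changes the sign of f. Its fixed points are the solutions of $\psi(x)=\alpha(u)=\beta(v)$. Their number is finite, and it is odd because ψ is homotopic to the identity.

Near an isolated fixed point, the involution is $z\mapsto-z$ in a suitable chart. Perturb f slightly on a compact part of $\Sigma_0$, keeping it odd, so that it is a linear isomorphism in such a chart near each fixed point and is transverse to zero elsewhere. The zeros are then the fixed points together with some pairs, so their number is odd. But every mapping from a closed q-manifold to $R^q$ has degree zero mod 2. This is a contradiction. □

**Lemma 4.** If $\mathbf X$ is not a homotopy sphere, it is obstructed in dimension $q-1$.

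*Proof:* If $\mathbf X$ is non-orientable, then $H_{q-1}(\mathbf X;Z/2)\ne0$ and Lemma 3 applies. So let $\mathbf X$ be oriented.

In some triangulation, subdivide one simplex $F=[v_0,\dots,v_q]$ at its barycenter $v_{q+1}$. For $0\le i\le q+1$, let $F_i$ be the simplex spanned by all these vertices except $v_i$; thus $F_{q+1}=F$. Choose $\delta_0\le\tau/10$ so small that:

- disjoint simplices of the subdivided triangulation are more than $4\delta_0$ apart;
- $v_{q+1}$ is more than $4\delta_0$ from $\mathbf X\setminus F$;
- the complement in $\mathbf X$ of each closed ball of radius $4\delta_0$ centered on $\mathbf X$ is connected.

Refine the triangulation to mesh at most $\delta_0$, and let K be its $(q-1)$-skeleton. Suppose $\delta_\theta<\delta_0$ on K, so that (6) holds on K.

Let σ be a q-simplex of the refinement. The degree $\deg(h,\sigma,h(x))$ has one value $c_\sigma$ for all $x\in K$ with $\operatorname{dist}(x,\sigma)>4\delta_0$. To see this, join two such points outside the $4\delta_0$-ball about a point of σ, and push the path into K. It stays more than $2\delta_0$ from σ, so its image misses $h(\partial\sigma)$.

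*The sum $\sum c_\sigma$ is odd.* We use the argument of the topological Radon theorem [3]. Map the boundary of a $(q+1)$-simplex to F, affinely on faces, sending its vertices to $v_0,\dots,v_{q+1}$. The pairs of points lying in disjoint faces form a q-sphere with an antipodal involution, and $h(x)-h(x')$ defines an odd mapping on it. By the Borsuk–Ulam theorem in its parity form, the mod 2 count of antipodal pairs of zeros is 1. By (6), there are no zeros for which both faces have dimension below q. Hence $\sum_{i=0}^{q+1}\deg(h,F_i,h(v_i))$ is odd. The terms with $i\le q$ add up to $\sum_{\sigma\subset F}c_\sigma$. Since h has total degree zero, the last term is $-\sum_{\sigma\not\subset F}c_\sigma$. This proves the assertion.

*The restriction of g to $h(K)$ extends to a mapping of $R^q$ into the tube.* Let O be a component of $R^q\setminus h(K)$, and let $h(x),h(x')\in\partial O$ with $x,x'\in K$. If $|x-x'|>9\delta_0$, every σ is more than $4\delta_0$ from x or from $x'$. Then $\deg(h,\sigma,y)=c_\sigma$ for all $y\in O$, and $\sum c_\sigma=0$, which is impossible. So $g(\partial O)$ lies in a closed ball of radius $10\delta_0$ centered on $\mathbf X$. This ball lies in the tube.

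Take any continuous extension of $g|_{h(K)}$ to $R^q$. It maps a neighborhood of $h(K)$ into the tube, and all but finitely many components O lie in that neighborhood. On each remaining component, compose it with the retraction onto the corresponding ball. This gives the required extension $\bar g$.

The mapping $\Pi\circ\bar g\circ h$ has degree zero, since it factors through $R^q$. It is within $2\delta_0$ of the identity on K, so it is homotopic to a mapping ψ equal to the identity on K. Therefore
$$[\mathbf X]=[\mathbf X]-\psi_*[\mathbf X]=\sum_\sigma[\sigma-\psi(\sigma)]$$
is a sum of spherical classes. So there is a mapping $S^q\to\mathbf X$ of degree one. Such a mapping is onto on the fundamental group and on homology. Hence $\mathbf X$ is a homotopy sphere, a contradiction. □

For the probability of inexact reconstruction, odd primes give obstructions too.

**Lemma 5.** Let $\mathbf X$ be orientable, $q/2\le j<q$, and $H_j(\mathbf X;Z/\ell)\ne0$ for a prime ℓ. Then $\mu\{e_\theta>0\}\ge c\Lambda^{-j}$.

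*Proof:* Take simplicial cycles α, β over $Z/\ell$, of dimensions j and $q-j$, with $\alpha\cdot\beta\neq0$. After a generic shift of β, their supports A and B meet transversally in finitely many points $x_i$, interior to top-dimensional simplices. Let $d(x)$ be the distance to $\{x_i\}$. For some $\gamma\in(0,1)$,
$$|x-x'|\ge4\gamma\,(d(x)+d(x')),\qquad x\in A,\ x'\in B.\tag{7}$$
Choose $t_0\in(0,1)$ so small that $(A\cup B)\cap\{d\le t_0\}$ is a union of smooth discs centered at the $x_i$. Let K be a connected j-polyhedron containing $A\cup B$. Consider three events:

(i) $e_\theta<\gamma t_0$ on $S_aK$;

(ii) $\delta_\theta(S_ax)\ne\gamma d(x)$ for all $x\in A\cup B$ with $0<d(x)\le t_0$;

(iii) each $S_ax_i$ is a density point of $\{\delta_\theta=0\}$ at which $h|_{\mathbf X}$ is differentiable.

Each fails with probability at most $C\Lambda^j\mu\{e_\theta>0\}$. For (i) this is Lemma 1. For (iii) it follows from (3) and the theorems of Lebesgue and Rademacher.

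For (ii), let $t=2^{-m}t_0$ with $m\ge0$. The set $(A\cup B)\cap\{t/2\le d\le t\}$ has a $\gamma t/(8C_0\Lambda)$-net of at most $C\Lambda^j$ points, with C independent of m. If (ii) fails on this set, then $\delta_\theta\circ S_a\in[\gamma t/4,2\gamma t]$ at some net point. Each positive number lies in at most four of these intervals. So (3), summed over m, gives the bound.

If $\Lambda^j\mu\{e_\theta>0\}$ is small enough, some a therefore satisfies (i)–(iii). By (i), (ii) and the intermediate value theorem along radii of the discs, $\delta_\theta(S_ax)\le\gamma d(x)$ on $A\cup B$. If $h(S_ax)=h(S_ax')$ with $x\in A$ and $x'\in B$, then
$$|x-x'|/2\le\gamma\,(d(x)+d(x')).$$
By (7), $x=x'=x_i$ for some i.

At $z_i=S_ax_i$, condition (iii) shows that $G(h(z_i))\,Dh(z_i)$ is the identity on $L(z_i)$. Thus $Dh(z_i)$ is the inverse of the frame (4). This frame is continuous on the connected set $S_aK$, so all the $Dh(z_i)$ have the same orientation sign. The images of α and β under $h\circ S_a$ consequently have intersection number $\pm\alpha\cdot\beta\neq0$. But intersection numbers of cycles in $R^q$ vanish. □

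## 4 Charts around polyhedra

The next theorem shows that there are no further obstructions.

**Theorem 2.** Let $0\le j<\kappa$, and assume one of the following:

(A) $j<q/2$;

(B) $\mathbf X$ is simply connected and $q\neq4$;

(C) $j\le q-3$.

Then every j-polyhedron $K\subset\mathbf X$ has a neighborhood that embeds smoothly in $R^q$.

*Proof:* We start with an observation.

(∗) Let $U\subsetneq\mathbf X$ be open and parallelizable. Let $Z\subset U$ be compact and covered by countably many smooth images of dimension below q/2. Then a neighborhood of Z embeds in $R^q$.

Indeed, by Hirsch's theorem [10], a parallelizable q-manifold without closed components has an immersion ι into $R^q$. Replace ι by $\iota(x)+Mx$, where M is a small $q\times p$ matrix. This is still an immersion near Z. For $x\ne x'$, equality of the two images is a condition of codimension q on M, while $Z\times Z$ has dimension below q. So almost every M makes the mapping injective on Z. An immersion that is injective on a compact set embeds a neighborhood of it.

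We may replace K by its image under any diffeomorphism of $\mathbf X$. After a shift, K misses the dual skeleton D of the j-skeleton of some triangulation. The set $U=\mathbf X\setminus D$ deformation retracts onto that j-skeleton, so it is parallelizable because $j<k_F$. Now (∗) proves case (A). From now on let $j\ge q/2$. Then $k_F\geq2$, so $\mathbf X$ is orientable, and Poincaré duality gives
$$H_i(\mathbf X;Z/\ell)=0\quad\text{for } q-j\le i\le j\text{ and all primes }\ell.\tag{8}$$

*Case (B).* For $q=2,3,5$, (8) implies that $\mathbf X$ is a homotopy sphere. It is then diffeomorphic to $S^q$; see Ref. [18] for $q=3$ and Ref. [11], [21] for $q=5$. Since K misses a point, we are done.

For $q\ge6$ we use Smale's theorem [21, Theorem 6.1]. A closed simply connected manifold of such a dimension has a Morse function, with critical values ordered by index, that has $b_i+t_i+t_{i-1}$ critical points of index i. Here $b_i$ is the rank of $H_i(\mathbf X;Z)$, and $t_i$ is the least number of generators of its torsion. By (8), no index in $[q-j,j]$ occurs.

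Let W be a regular sublevel set containing exactly the critical points of index at most $q-j-1$. It has the homotopy type of a complex of dimension at most $q-j-1\le j$, so it is parallelizable. The union Z of the descending manifolds of these points is compact and has dimension below q/2. By (∗), it has a neighborhood that embeds.

The ascending manifolds of the other critical points have dimension at most $q-j-1$, so a generic shift of K misses them. The downward gradient flow carries this shift into W, and then into any prescribed neighborhood of Z.

*Case (C).* Here $3\le q-j\le j$, so $q\ge6$. Choose disjoint embedded circles in $U\setminus K$ that normally generate $\pi_1(\mathbf X)$. They can avoid K because $j+1<q$. Perform surgery on them inside $U\setminus K$. Choose the normal framings so that the stable trivialization of $TU$ extends over the attached 2-handles. This is possible because $\pi_1SO(q-1)\to\pi_1SO(q+1)$ is onto; compare Ref. [11, §6].

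The resulting manifold $\mathbf X'$ is simply connected and contains a neighborhood of K. The trace of the surgery arises from $\mathbf X$ by attaching 2-handles, and from $\mathbf X'$ by attaching $(q-1)$-handles. So homology in degrees $3,\dots,q-3$ is unchanged, and (8) holds for $\mathbf X'$.

Moreover, $\mathbf X'\setminus D$ is stably parallelizable, and the j-skeleton of $\mathbf X'$ can be moved off D. A stably trivial bundle of rank q over a complex of dimension below q is trivial. Thus $j<\kappa(\mathbf X')$, and case (B) applies to $K\subset\mathbf X'$. □

## 5 Constructing a solution of optimal order

This section proves the following statement.

**Proposition 1.** Let $1\le k\le q$, and suppose that every $(k-1)$-polyhedron in $\mathbf X$ has a neighborhood that embeds smoothly in $R^q$. Then for each $\varepsilon\in(0,1/2]$ there is a $C^\infty$ TBML-solution with $\mathbf Y_g=R^q$ and
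$$\operatorname{Lip}(h)\le C/\varepsilon,\quad\operatorname{Lip}(T_g)\le C,\quad e_\theta\le C,\quad\mu\{e_\theta>0\}\le C\varepsilon^k,\tag{9}$$
where C does not depend on ε.

The construction has three stages. Stage 1 fixes coordinates and a chart. Stage 2 expands the chart until its complement has measure $O(\varepsilon^k)$. Stage 3 continues the inverse of the expanded chart to all of $R^q$. The Jacobian of this inverse has singular values of order ε, so the main difficulty is to keep its tangent spaces uniformly Lipschitz.

### 5.1 Cubical coordinates

**Step 1.1 [The chart].** Triangulate $\mathbf X$, with barycentric coordinates $\lambda_v$ indexed by the vertices, and put $u_v^0=\lambda_v/\max_w\lambda_w$. Prescribing which of these Lipschitz functions equal 0 and which equal 1 divides $\mathbf X$ into open cubes. On each cube the remaining functions are smooth coordinates.

The cubes of dimension at most $k-1$ form a $(k-1)$-polyhedron. Let $\iota:U\to R^q$ embed an open neighborhood of it. By compactness, there is $\eta\in(0,1/8)$ such that U contains every point at which fewer than k of the $u^0_v$ lie in $(4\eta,1-4\eta)$. Put
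$$J=[\eta,1-\eta],\qquad J_0=[2\eta,1-2\eta].$$

**Step 1.2 [Smoothing].** There are smooth functions $u_v$ with $|u_v-u_v^0|<\eta/2$, and smooth vector fields $V_v$, such that
$$du_w(V_v)=\delta_{vw}\quad\text{wherever }u_v,u_w\in J.\tag{10}$$
In particular, at each point the differentials of those $u_v$ that lie in J are independent.

To construct them, fix a point z, and let I index the coordinates of its open cube. Extend the coordinate vectors at z to smooth fields $Y_v$, $v\in I$. Each $u_w^0$ is smooth on every closed q-cube containing z, and each such cube contains the open cube of z. Hence, for $v,w\in I$, we have $|du_w^0(Y_v)-\delta_{vw}|<1/(4q)$ almost everywhere near z. Near z, the functions with indices outside I are within $\eta/2$ of $\{0,1\}$.

Cover $\mathbf X$ by finitely many slightly smaller neighborhoods of this kind. Mollify the $u_v^0$ in charts and glue by a partition of unity. For a fine enough mollification, the inequalities persist with $1/(2q)$ in place of $1/(4q)$, and the functions with indices outside I stay outside J. So $(du_v)_{v\in I}$ is independent on each neighborhood. There, take dual vector fields for $v\in I$ and zero fields for $v\notin I$. Gluing these by a partition of unity gives (10).

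**Step 1.3 [Counting function].** Take a smooth function $b:R\to[0,1]$ that vanishes outside $J_0$, equals 1 on $[3\eta,1-3\eta]$, and has $b'\neq0$ wherever $0<b<1$. Put
$$N(z)=\sum_vb(u_v(z)),\qquad W=\{N\le k-1/2\}.$$
By the choice of η, the compact set W lies in U.

### 5.2 Expanding the chart

**Step 2.1 [The diffeomorphisms].** Take a smooth nondecreasing function $s_0:R\to R$ that equals 1/2 on $J_0$ and is the identity outside a compact subset of $\operatorname{int}J$. For $\rho\in[0,1]$ put $s_\rho(u)=\rho u+(1-\rho)s_0(u)$, so that $s'_\rho\ge\rho$.

Let $f^v_\rho$ move each point z along the flow of $V_v$ for the time $s_\rho(u_v(z))-u_v(z)$. By (10), this replaces $u_v$ by $s_\rho(u_v)$. For $\rho>0$ it is a diffeomorphism, whose inverse is defined in the same way from $s_\rho^{-1}$. Let $f_\rho$ be the composition of all the $f_\rho^v$ in a fixed order. Then $f_\rho(z)$ is smooth in $(\rho,z)\in[0,1]\times\mathbf X$.

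**Step 2.2 [Estimates].** Along a flow segment used by $f_\rho^v$, another function $u_w$ has zero derivative whenever it lies in J. So it is either constant or never in $\operatorname{int}J$. Thus no factor changes the flow time of any other factor. This has two consequences. First,
$$u_v(f_\rho(z))=\tfrac12+\rho\big(u_v(z)-\tfrac12\big)\quad\text{if }u_v(z)\in J_0.\tag{11}$$
Second, $f_\rho^{-1}(x)$ is a fixed smooth function of x and of the bounded times $s_\rho^{-1}(u_v(x))-u_v(x)$. Each of these times is $C/\rho$-Lipschitz, so
$$\operatorname{Lip}(f_\rho^{-1})\le C/\rho.\tag{12}$$

If $N(z)>k-1$, at least k of the values $u_v(z)$ lie in $J_0$. By (11), the corresponding functions are within $\varepsilon/2$ of 1/2 at the point $f_\varepsilon(z)$. Their differentials are independent on the compact set where they all lie in J. The coarea formula, summed over the finitely many choices of k indices, gives
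$$\mu\big(f_\varepsilon\{N>k-1\}\big)\le C\varepsilon^k.\tag{13}$$

### 5.3 Embedding and Reconstruction mappings

**Step 3.1 [Undoing the contraction].** Fix a smooth function φ equal to −1 on $(-\infty,k-0.8]$ and to 1 on $[k-0.6,\infty)$, with $\varphi'>0$ in between. Define $\zeta>0$ by $\sqrt{1+\zeta}=(1+\varepsilon)/(1-\varepsilon)$, and put
$$w=\sqrt{\varphi^2+\zeta},\qquad\rho=\frac{\varphi+w}{1+\sqrt{1+\zeta}}.$$
The function ρ increases from ε to 1, and
$$w\rho'=\rho\varphi',\qquad 0\le\rho'\le\varphi',\qquad|w'|\le\varphi'.\tag{14}$$
Evaluating these functions at $N(z)$, define $F:\mathbf X\to\mathbf X\times[0,1]$ by
$$F(z)=(x,t)=\Big(f_{\rho}(z),\ \frac{\rho-\varepsilon}{1-\varepsilon}\Big).$$
Thus $F(z)=(f_\varepsilon(z),0)$ where $N\le k-0.8$, and $F(z)=(z,1)$ where $N\ge k-0.6$.

**Lemma 6.** F is an immersion. Both F and its tangent hyperplane are Lipschitz functions of z, uniformly in ε.

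*Proof:* A vector in the kernel of DF is annihilated by $d\rho$, hence by $Df_\rho$, and so is zero. The Lipschitz bound for F follows from (14).

Define a covector at $x=f_\rho(z)$ and a number by
$$\omega=\sum_vb'(u_v(z))\,du_v|_x,\qquad m=\sum_vb'(u_v(z))\big(u_v(z)-\tfrac12\big).$$
Differentiate (11) with $\rho=\rho(N(z))$, multiply by $b'(u_v(z))$, and sum over v. This gives $\omega(dx)=\rho\,dN+m\,d\rho$. By (14), $\varphi'\rho\,dN=w\,d\rho$. Therefore the covector
$$\nu=\varphi'\,\omega-(1-\varepsilon)(w+\varphi'm)\,dt\tag{15}$$
vanishes on the image of DF. It is bounded and Lipschitz in z, uniformly in ε. It remains to bound $|\nu|$ from below.

If $k-0.8\le N(z)\le k-0.6$, then $N(z)$ is not an integer, so some $b'(u_v(z))$ is nonzero. By (10) and (11), $\omega\ne0$ for every value $\rho\in[0,1]$, including zero. By compactness, $|\omega|\ge c$ on this set. Outside it, $\varphi'=0$. Since m is bounded, everywhere
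$$|\nu|\ge c\,(\varphi'+|w+\varphi'm|)\ge c\,(\varphi'+w)\ge c\,(\varphi'+|\varphi|)\ge c.$$
The last step holds because $\varphi'>0$ at the zero of φ. □

**Step 3.2 [Reconstruction mapping].** Since $p-q>q$, the manifold $\mathbf X$ has a smooth unit normal field n. For a small fixed $c_1>0$, the mapping $E(x,t)=x+c_1t\,n(x)$ embeds $\mathbf X\times[0,1]$ in $R^p$.

By Whitney's immersion theorem [24], when $p\ge2q$, a smooth mapping $R^q\to R^p$ that is an immersion near a closed set can be perturbed to an immersion without changing it near that set. So fix an immersion $g_0:R^q\to R^p$ that equals $E(\iota^{-1}(y),1)$ near $\iota(W)$ and is linear outside a large ball. It does not depend on ε. Put
$$g=E\circ F\circ\iota^{-1}\ \text{ on }\iota(W),\qquad g=g_0\ \text{ outside }\iota\{N\le k-0.6\}.$$
The two formulas agree on the overlap, so g is a smooth immersion of $R^q$. By Lemma 6, $\operatorname{Lip}(T_g)\le C$.

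**Step 3.3 [Embedding mapping].** Fix a smooth mapping $\tilde\iota:\mathbf X\to R^q$ equal to ι on W, and put $h=\tilde\iota\circ f_\varepsilon^{-1}$. Extend h to $R^p$ using Π and a fixed cutoff. By (12), $\operatorname{Lip}(h)\le C/\varepsilon$.

### 5.4 Properties of the solution

*Proof of Proposition 1:* The Lipschitz bounds were proved above. The set $h(\mathbf X)=\tilde\iota(\mathbf X)$ is a fixed compact set on which g is bounded uniformly in ε. Hence $e_\theta\le C$.

Let $x=f_\varepsilon(z)$ with $N(z)\le k-1$. Then $h(x)=\iota(z)$, and near this point $g=f_\varepsilon\circ\iota^{-1}$ is a local parameterization of $\mathbf X$. So $e_\theta(x)=0$. Now (13) gives the last bound in (9). □

*Proof of Theorem 1:* If $\mathbf X$ is non-exceptional, Theorem 2 applies with $j=\kappa-1$. For $q\le3$, either (A) holds or $\kappa=q$, which implies (B). For $q\ge4$, either $\kappa\le q-2$, which is (C), or (B) holds. If $\mathbf X$ is exceptional, (C) applies with $j=q-3$. Proposition 1, with $k=j+1$ and $\varepsilon=C/\Lambda$, gives all the upper bounds.

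If $\kappa=k_F$, Lemma 2 gives the lower bounds for P and R. If $\kappa=k_H$ and (2) holds, Lemma 3 or Lemma 4 gives (5) with $j=\kappa$. This yields the lower bounds for P, R and $R_0$. In the remaining case $\kappa=k_H<k_F$ and $\kappa\le q-2$. Then $\mathbf X$ is orientable, and Lemma 5 gives the lower bound for P. □

**Note.** For some exceptional manifolds the hypothesis of Proposition 1 can be checked directly with $k=\kappa$, so the conclusions of Theorem 1 hold in full. In $S^4$, a 3-polyhedron misses a point. In $S^1\times S^{q-1}$, a $(q-2)$-polyhedron can be shifted off a circle $S^1\times\{\text{point}\}$, whose complement embeds in $R^q$. Complements of submanifolds are used similarly in Ref. [13].

## 6 Consequences

### 6.1 Exponents of particular manifolds

**Corollary of Theorem 1.** For the following manifolds, $P(\Lambda)\asymp R(\Lambda)\asymp\Lambda^{-\kappa}$. In the first five rows, also $R_0(\Lambda)\asymp\Lambda^{-\kappa}$.

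| Data manifold | κ |
|---|---|
| Sphere $S^q$ | q |
| Any surface other than $S^2$ | 1 |
| Any orientable 3-manifold other than $S^3$ | 2 |
| Torus $T^q$ | $\lceil q/2\rceil$ |
| $S^a\times S^b$, $1\le a\le b$ | b |
| Any non-orientable manifold | 1 |
| Any orientable manifold that is not spin | 2 |
| Quaternionic projective space $HP^m$, $m\ge2$ | 4 |

Moreover, for any $\mathbf X$, an exponent $\kappa<q/2$ is congruent to 0, 1, 2 or 4 modulo 8.

*Proof:* The orientable manifolds in the first five rows are stably parallelizable, so $k_F\ge q$ and $\kappa=k_H$. They satisfy (2), and the exceptional ones among them are covered by the preceding Note. Non-orientable surfaces have $k_F=k_H=1$.

A frame over the 1-skeleton exists exactly when $\mathbf X$ is orientable. For $q\ge3$, a frame over the 2-skeleton exists exactly when $\mathbf X$ is spin. The space $HP^m$ is 3-connected and has a nonzero first Pontryagin class, so $k_F=4\le k_H$.

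Finally, if $\kappa<q/2$, then $\kappa=k_F$. The obstruction to extending a frame over the κ-cells has coefficients in $\pi_{\kappa-1}O(q)$. By Bott periodicity [6], this group vanishes for the other residues. □

### 6.2 The cost of tangent proximity

The TBML was introduced as an amplification of the ML. The two problems can have very different rates, and the TBML rate is not even a topological invariant.

**Theorem 3.** For every sufficiently large q there are homeomorphic closed q-manifolds $\mathbf X$ and $\mathbf X'$ such that $R_0(\Lambda)\asymp\Lambda^{-(q-17)}$ for both, whereas
$$R(\Lambda)\asymp\Lambda^{-8}\ \text{ for }\mathbf X,\qquad R(\Lambda)\asymp\Lambda^{-(q-17)}\ \text{ for }\mathbf X'.$$

*Proof:* Let Z be obtained by attaching an 8-cell to $S^7$ by a mapping of degree 7. Milnor [17, §9] showed that Z carries a stably nontrivial vector bundle ξ whose topological microbundle is stably trivial. Add trivial summands until ξ has any sufficiently large rank $m>17$. By Kister's theorem [14], ξ is then trivial as a topological $R^m$-bundle.

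Let B be the boundary of a smooth regular neighborhood of Z in $R^{18}$. It is a connected stably parallelizable 17-manifold. The retraction $B\to Z$ has a right homotopy inverse, since Z can be pushed off itself and then into B. Let $\mathbf X$ be the sphere bundle of the pullback of $\xi\oplus R$ to B. It is homeomorphic to $\mathbf X'=B\times S^m$, and $q=m+17$. Both manifolds have $k_H=m$ and satisfy (2), and neither is exceptional.

The manifold $\mathbf X'$ is stably parallelizable, so Theorem 1 gives both of its rates. The stable tangent bundle of $\mathbf X$ is the pullback of ξ by a mapping $\mathbf X\to Z$ with a right homotopy inverse. So it is nontrivial on the 8-skeleton. It is trivial on the 7-skeleton because $\pi_7BO=0$. Hence $k_F(\mathbf X)=8$, and Theorem 1(b) applies.

By Sullivan's theorem [22], homeomorphic closed smooth manifolds of dimension other than 4 are related by a bi-Lipschitz homeomorphism $f:\mathbf X\to\mathbf X'$. Extend f and $f^{-1}$ to Lipschitz mappings of the ambient spaces. Passing from $(h,g)$ to $(h\circ f,f^{-1}\circ g)$ increases the Lipschitz product and the mean squared error by at most constant factors. The same holds in the other direction. So $R_0$ has the same order for both manifolds. □

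### 6.3 Learning from a sample

The optimal order can be attained without knowing the topology of $\mathbf X$. Let $X_1,\dots,X_n$ be sampled independently from μ, and put $\varepsilon_n=(\log n/n)^{1/q}$. Let $\hat L_i$ be estimates of $L(X_i)$, with maximum error Δ in the metric $d_{P,2}$. Local PCA gives $\Delta=O(\varepsilon_n)$ with high probability [1].

Let $\hat e_\theta(X_i)$ be the Tangent bundle error computed with $\hat L_i$ in place of $L(X_i)$. Let $\hat\theta$ minimize $n^{-1}\sum\hat e_\theta(X_i)^2$, to within $1/n$, over solutions of complexity at most Λ.

**Proposition 2.** Let $\mathbf X$ be non-exceptional. For all large n and Λ, with probability at least $1-1/n$,
$$\int e_{\hat\theta}^2\,d\mu\le C\big(\Lambda^{-\kappa}+\Lambda^2\varepsilon_n^2+\Delta^2\big).$$

*Proof:* Partition $\mathbf X$ into cells of diameter at most $C\varepsilon_n$ and measure at least $16\log n/n$. Let $\theta^*$ be the solution from Proposition 1 with $k=\kappa$ and $\varepsilon=C/\Lambda$. By Chernoff's inequality, two things hold with probability at least $1-1/n$. Every cell receives at least half its expected number of points, and the fraction of the sample in $\{e_{\theta^*}>0\}$ is at most $C(\Lambda^{-\kappa}+\log n/n)$.

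Comparing $\hat\theta$ with $\theta^*$, and using $|\hat e_\theta-e_\theta|\le\Delta$, we get
$$n^{-1}\sum e_{\hat\theta}(X_i)^2\le C\big(\Lambda^{-\kappa}+\log n/n+\Delta^2\big).$$
The function $e_{\hat\theta}$ oscillates by at most $C\Lambda\varepsilon_n$ on each cell. Hence
$$\int e_{\hat\theta}^2\,d\mu\le4n^{-1}\sum e_{\hat\theta}(X_i)^2+C\Lambda^2\varepsilon_n^2 .$$
Since $\log n/n\le\varepsilon_n^2$, the bound follows. □

Thus, under the conditions of Theorem 1(b), a sample of size polynomial in Λ gives the same order of error as the best solution built with full knowledge of $\mathbf X$. No claim is made about the computational cost of the minimization.
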